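\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\newtheorem{open}{Open Problem}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\newcommand{\kl}{{\scriptscriptstyle\mathrm{KL}}}
\newcommand{\tv}{{\scriptscriptstyle\mathrm{TV}}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
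\renewcommand{\d}{\mathrm{d}}

\begin{document}
\title{Berry--Esseen for $f$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the central limit theorem holds in the $f$-divergence over rays of Wang and Lim, and in its counterpart over the lower sets of $\R^d$. It holds for every law of finite variance, discrete or not, exactly when $f(t)=O(t\log t)$. For Kullback--Leibler divergence over rays the error is at most $C\,\E X^4/n$. In higher dimensions we determine the worst-case error up to an absolute constant. For isotropic summands of length $O(\sqrt d)$ it is $\min\{1,d/\sqrt n\}$ in total variation over lower sets and, once $n\gtrsim d^2$, it is $d^2/n$ in Kullback--Leibler divergence over lower sets. The main step is a coupling that makes a sum nearly Gaussian in relative entropy, while moving each coordinate by only a constant times the length of one summand.
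\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two classical limit theorems are stated in the Kolmogorov--Smirnov distance, those of Glivenko--Cantelli and of Berry--Esseen. With the first in mind, Wang and Lim \cite{WL} defined the $f$-divergence over the class $\cR$ of left rays,
\begin{equation}\label{eq:WL}
\D_f^\cR(\mu\Vert\nu)=\int f\Bigl(\proj_{G(\cR)}\frac{\d\mu}{\d\nu}\Bigr)\,\d\nu,
\end{equation}
where $G(\cR)$ is the cone of nonincreasing functions in $L^2(\nu)$. They showed that $f(t)=|t-1|/2$ gives $\sup_{A\in\cR}(\mu(A)-\nu(A))$. This article is about what their divergence does for the second theorem.

Throughout, $X$ is an \emph{isotropic} random vector in $\R^d$, i.e., $\E X=0$ and $\E XX^\tp=I$. Let $X_1,X_2,\dots$ be independent copies, $\mu_n$ the law of $S_n\coloneqq(X_1+\dots+X_n)/\sqrt n$, and $\gamma$ the standard Gaussian measure.

\begin{theorem}[Berry--Esseen {\cite[Section~XVI.5]{Feller}}]\label{thm:classical}
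If $d=1$, then $\sup_{A\in\cR}|\mu_n(A)-\gamma(A)|\le C\,\E|X|^3/\sqrt n$.
\end{theorem}

This asks nothing of $X$ but a moment. No such statement is possible for the standard $f$-divergences.

\begin{example}\label{ex:coin}
Let $X=\pm1$ with equal probabilities. Then $\mu_n$ has finite support, so $\D_\tv(\mu_n\Vert\gamma)=1$ and $\D_\kl(\mu_n\Vert\gamma)=\infty$ for all $n$.
\end{example}

Restricting total variation to rays removes this obstruction, and one may hope that it does so for other divergences. The construction \eqref{eq:WL} calls for a class closed under unions and intersections \cite[Section~6]{WL}, which suggests the following substitute for rays in $\R^d$.

\begin{definition}[Lower sets]
A set $A\subseteq\R^d$ is a \emph{lower set} if $x\in A$ and $y\le x$ coordinatewise imply $y\in A$. We write $\cL$ for the class of Borel lower sets. For $d=1$ we have $\cL=\cR$.
\end{definition}

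In Section~\ref{sec:div} we extend \eqref{eq:WL} by duality to $\cL$ and to singular measures. We may then ask:

\begin{question}\label{ques}
(a) For which $f$ does $\D_f^\cL(\mu_n\Vert\gamma)\to0$ for every isotropic $X$? (b) How large can the error be, as a function of $n$ and $d$?
\end{question}

The answer to (a) is that $f(t)=O(t\log t)$ is necessary and sufficient (Theorem~\ref{thm:CLT}). So Kullback--Leibler is the strongest divergence with an unconditional central limit theorem. For (b), put
\begin{equation}\label{eq:b}
b^2\coloneqq\bigl\lVert\E\bigl[|X|^2XX^\tp\bigr]\bigr\rVert_{\mathrm{op}}.
\end{equation}
Always $b\ge\sqrt d$, and $b\le B$ if $|X|\le B$. For $d=1$ we have $b^2=\E X^4$. Theorem~\ref{thm:BE} shows that
\begin{equation}\label{eq:main}
\D_\kl^\cL(\mu_n\Vert\gamma)\le C\,\frac{db^2}{n}\quad(n\ge8db^2),\qquad\quad
\sup_{A\in\cL}|\mu_n(A)-\gamma(A)|\le Cb\sqrt{\frac dn}\quad(n\ge1),
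\end{equation}
with $C$ absolute. Theorem~\ref{thm:lower} shows that both are sharp in all three parameters.

These results come from one coupling (Theorem~\ref{thm:coupling}). There is a random vector $Y$ with $\lVert Y-S_n\rVert_\infty\le170\,b/\sqrt n$ almost surely whose ordinary Kullback--Leibler divergence from $\gamma$ is at most $Cdb^2/n$. There is no $\log d$ or $\log n$ in either bound. To construct $Y$ we transport half of the sum to a Gaussian and hide the transport error in the other half, by exchanging a few summands. Section~\ref{sec:shift} shows how a linear program with random costs can select those summands so that the exchange is hard to detect.

Earlier entropic central limit theorems avoid Example~\ref{ex:coin} by hypothesis. Barron's theorem \cite{Barron} and the $O(1/n)$ bound of Bobkov, Chistyakov, and G\"otze \cite{BCG} assume finite relative entropy. The high-dimensional bounds in \cite{CFP,EMZ,Maitre} assume a Poincar\'e inequality or log-concavity. For lattice laws one may compare with a discretized Gaussian \cite{FL,GK} or add independent noise \cite{BM}. For $d=1$ and a fixed law, the rate $1/n$ in \eqref{eq:main} can probably also be extracted from nonuniform Berry--Esseen bounds such as Michel's \cite{Michel}, although we have not seen this done.

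The second bound in \eqref{eq:main} involves no new divergence, and it too appears to be new. The literature on sharp dimension dependence treats convex sets \cite{Bentkus,Zhilova} and subclasses such as rectangles \cite{CCKK}, whereas lower sets need not be convex. For fixed $d$ the rate $n^{-1/2}$ is classical \cite{BR}, as is a Gaussian coupling at that scale \cite{Yurinskii}, with constants depending on $d$. The best dependence on $d$ that we know how to get from earlier work combines the Wasserstein bound of Bonis \cite{Bonis} with Chebyshev's inequality, and gives $C(d^2b^2/n)^{1/3}$. When $b\asymp\sqrt d$ this needs $n\gg d^3$, while the true threshold is $n\gg d^2$.

Our proof uses the theorem of Bonis, and also the recent solution of the Koml\'os conjecture by Guo, Fang, and Lu \cite{GFL}. For the latter we reproduce the short argument of Karingula and Lovett \cite{KL}.

\section{Notations and terminologies}

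\subsection{Vectors and functions}
We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\lVert\cdot\rVert_\infty$ for the maximum norm. A function on $\R^d$ is nonincreasing if it is so in each coordinate. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal F$ be the set of continuous convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$. Nonnegativity is only a normalization, obtained by adding a multiple of $t-1$. The conjugate of $f$ is $f^*(s)\coloneqq\sup_{t\ge0}(st-f(t))$. We take $f_\tv(t)=|t-1|/2$ and $f_\kl(t)=t\log t-t+1$.

\subsection{Measures}
Inside a divergence or a distance, a random vector stands for its law, and $H\mid V$ for a conditional law. Probability spaces are enlarged as needed. We use the chain rule, convexity, data processing, and the Donsker--Varadhan inequality $\int g\,\d\mu\le\log\int e^g\,\d\nu+\D_\kl(\mu\Vert\nu)$; see \cite{PW}.

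Let $\gamma_s\coloneqq N(0,sI)$. Translating $Y$ by $x$ adds $\langle x,\E Y\rangle/s+|x|^2/2s$ to $\D_\kl(Y\Vert\gamma_s)$, and $|\E Y|^2/2s\le\D_\kl(Y\Vert\gamma_s)$. Hence
\begin{equation}\label{eq:translate}
\D_\kl(Y+x\Vert\gamma_s)\le2\D_\kl(Y\Vert\gamma_s)+|x|^2/s.
\end{equation}

Let $W_2$ be the quadratic Wasserstein distance, $w_n\coloneqq W_2(\mu_n,\gamma)$, and $w_0\coloneqq0$. Since $\mu_n\to\gamma$ weakly with equal second moments, $w_n\to0$. We quote two results.

\begin{lemma}[Bonis {\cite[Theorem~1]{Bonis}}]\label{lem:bonis}
If $\E|X|^4<\infty$, then $w_n\le14\,d^{1/4}\lVert\E[|X|^2XX^\tp]\rVert_{\mathrm{HS}}^{1/2}/\sqrt n$. In particular, $w_n^2\le196\,db^2/n$.
\end{lemma}

\begin{lemma}[Matrix Chernoff {\cite[Theorem~1.1]{Tropp}}]\label{lem:tropp}
Let $v_i$ be independent random vectors in $\R^d$ with $|v_i|\le\ell$ and $\sum_i\E v_iv_i^\tp\succeq aI$. Then $\sum_iv_iv_i^\tp\succeq aI/2$ with probability at least $1-d\exp(-a/8\ell^2)$.
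\end{lemma}

\section{$f$-divergence over lower sets}\label{sec:div}

Formula \eqref{eq:WL} needs a square integrable density, which $\mu_n$ may not have. We therefore restrict the usual variational formula \cite{NWJ} to monotone test functions.

\begin{definition}[$f$-divergence over lower sets]\label{def:div}
For $f\in\mathcal F$ and Borel probability measures $\mu,\nu$ on $\R^d$, let
\[
\D_f^\cL(\mu\Vert\nu)\coloneqq\sup_g\Bigl(\int g\,\d\mu-\int f^*(g)\,\d\nu\Bigr),
\]
the supremum being over bounded nonincreasing Borel $g$ with values in $\{f^*<\infty\}$.
\end{definition}

This agrees with the definition of Wang and Lim whenever theirs applies. The reason is the duality of isotonic regression, due to Barlow and Brunk \cite{BB}. Let $G(\cL)$ be the closed convex cone of nonincreasing functions in $L^2(\nu)$, infinite values on null sets being allowed.

\begin{proposition}[Agreement with the projection formula]
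If $\rho=\d\mu/\d\nu\in L^2(\nu)$ and $\hat\rho=\proj_{G(\cL)}\rho$, then $\D_f^\cL(\mu\Vert\nu)=\int f(\hat\rho)\,\d\nu$.
\end{proposition}

\begin{proof}
If $\psi$ is bounded and $1$-Lipschitz, then $\hat\rho+t\psi(\hat\rho)\in G(\cL)$ for $|t|\le1$. So $\int\psi(\hat\rho)(\rho-\hat\rho)\,\d\nu=0$, and this extends to bounded Borel $\psi$. Thus $\hat\rho=\E_\nu[\rho\mid\hat\rho]\ge0$. Since $G(\cL)$ is a convex cone, every $g$ in it has $\int g\,\d\mu\le\int g\hat\rho\,\d\nu$. Together with $g\hat\rho-f^*(g)\le f(\hat\rho)$, this proves ``$\le$''.

For $k\ge2$ let $t_k=\min\{\max\{\hat\rho,1/k\},k\}$ and $g_k=f'_+(t_k)$. This is an allowed test function and a function of $\hat\rho$, so
\[
\int g_k\,\d\mu-\int f^*(g_k)\,\d\nu=\int\bigl(f(t_k)+g_k\cdot(\hat\rho-t_k)\bigr)\,\d\nu\ge\int f(t_k)\,\d\nu.
\]
Fatou's lemma gives ``$\ge$''.
\end{proof}

\begin{proposition}\label{prop:basic}
Let $f\in\mathcal F$.
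\begin{enumerate}[\upshape(i)]
\item\label{it:tv} Total variation: $\D_\tv^\cL(\mu\Vert\nu)=\sup_{A\in\cL}(\mu(A)-\nu(A))$.
\item\label{it:pinsker} Pinsker: $\D_\kl^\cL(\mu\Vert\nu)\ge2\D_\tv^\cL(\mu\Vert\nu)^2$.
\item\label{it:dom} Domination: If $Y\le S$ almost surely and $Y$ has a density with respect to $\nu$, then $\D_f^\cL(S\Vert\nu)\le\D_f(Y\Vert\nu)$.
\item\label{it:one} One set: If $A\in\cL$, $t\ge1$, and $\mu(A)\ge t\nu(A)$, then $\D_f^\cL(\mu\Vert\nu)\ge\mu(A)f(t)/t$.
\end{enumerate}
\end{proposition}

\begin{proof}
For \ref{it:tv}, $f_\tv^*(s)=\max\{s,-1/2\}$ on its domain $s\le1/2$. So we may assume $|g|\le1/2$, and the objective is the average of $(\mu-\nu)(\{g>s\})$ over $|s|\le1/2$. Equality follows by taking $g=\1_A-1/2$.

For \ref{it:pinsker}, $f_\kl^*(s)=e^s-1$, and optimizing over an additive constant turns the objective into $\int g\,\d\mu-\log\int e^g\,\d\nu$. If $\Delta=\mu(A)-\nu(A)\ge0$, then $g=4\Delta\1_A$ gives at least $2\Delta^2$ by Hoeffding's lemma.

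Item~\ref{it:dom} follows from $\E g(S)\le\E g(Y)\le\int f^*(g)\,\d\nu+\D_f(Y\Vert\nu)$. For \ref{it:one}, take $g=s\1_A$ with $s=f'_+(t)$, and use $f^*(0)=0$, $f^*(s)=st-f(t)\ge0$, and $\nu(A)\le\mu(A)/t$.
\end{proof}

\section{Shifting a signed sum}\label{sec:shift}

Fix $v_1,\dots,v_m\in\R^d$ with $|v_i|\le\ell$. Given uniform random signs $\eps_i$, we want to move $\sum_i\eps_iv_i$ by a prescribed vector while leaving the signs almost uniform. Theorem~\ref{thm:shift}, at the end of the section, achieves this. We first find a fractional solution and then round it, so we begin with the rounding. The next lemma is the theorem of \cite{GFL}, with the argument of \cite{KL}.

\begin{lemma}[Koml\'os bound]\label{lem:komlos}
There are signs $\eta_i\in\{\pm1\}$ with $\lVert\sum_i\eta_iv_i\rVert_\infty\le30\ell$.
\end{lemma}

\begin{proof}
We prove the following by induction on $m$, for all $k\ge0$ at once. Let $p$ be a boundedly supported probability density on $\R^d\times\{0,1\}^k$ with barycenter $\bar p$. If $\lVert p(\cdot+6v_i)-p\rVert_1\le2/3$ for all $i$, then $\bar p+\sum_i\eta_iv_i\in\conv\{p>0\}$ for some signs. Here the $v_i$ are padded with zeros.

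The case $m=0$ is clear. For $m\ge1$ put $v=v_m$ and define a density on $\R^d\times\{0,1\}^{k+1}$ by
\[
q(x,0)=\tfrac12\max\{p(x+3v),p(x-3v)\},\qquad q(x,1)=\tfrac12\min\{p(x+3v),p(x-3v)\}.
\]
Its barycenter is $(\bar p,\alpha)$ with $\alpha\ge1/3$. Sorting a pair of numbers is an $\ell^1$-contraction, so $q$ satisfies the hypothesis too. By induction there is $y=\bar p+\sum_{i<m}\eta_iv_i$ such that $(y,\alpha)$ is a convex combination of points of $\{q>0\}$. For a point $(x,0)$ in this combination, at least one of $x\pm3v$ lies in $\{p>0\}$. For a point $(x,1)$ both do, and these points have total weight $\alpha$. Hence $y+3tv\in\conv\{p>0\}$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\alpha\ge2/3$. Such an interval contains $1/3$ or $-1/3$, which completes the induction.

Now take $k=0$, $L=30\ell$, and $p=h^2$, where $h(x)=\prod_jL^{-1/2}\cos(\pi x_j/2L)$ on $[-L,L]^d$ and $h=0$ elsewhere. The partial derivatives of $h$ are orthogonal in $L^2$, each of norm $\pi/2L$. So $\lVert p(\cdot+u)-p\rVert_1\le2\lVert h(\cdot+u)-h\rVert_2\le\pi|u|/L\le2/3$ for $|u|\le6\ell$.
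\end{proof}

The passage from signs to rounding is due to Lov\'asz, Spencer, and Vesztergombi \cite{LSV}.

\begin{corollary}[Rounding]\label{cor:round}
For every index set $J$ and $t\in[-1,1]^J$, there is $\eta\in\{\pm1\}^J$ with $\lVert\sum_{i\in J}(\eta_i-t_i)v_i\rVert_\infty\le60\ell$.
\end{corollary}

\begin{proof}
By approximation we may assume that the numbers $x_i=(1+t_i)/2$ are multiples of $2^{-k}$. Add $\pm2^{-k}$ to the odd multiples, with signs from Lemma~\ref{lem:komlos}. This lowers $k$ by one and moves $\sum x_iv_i$ by at most $30\ell\cdot2^{-k}$ in maximum norm. Repeat until $k=0$.
\end{proof}

For the rest of the section, fix $z\in\R^d$ and assume that $M\coloneqq\sum_iv_iv_i^\tp\succeq\sigma^2I$. Put $u_i=M^{-1/2}v_i$, $y=M^{-1/2}z$, and $\tau=\ell^2/\sigma^2$, so that
\[
\sum_iu_iu_i^\tp=I,\qquad\sum_i|u_i|^2=d,\qquad|u_i|^2\le\tau,\qquad|y|\le|z|/\sigma.
\]
Let $\eps_i$ be uniform signs and $\theta_i$ exponential variables of rate one, all independent. Think of $\theta_i$ as the price of flipping $\eps_i$. The dual of the problem of buying the displacement $z$ at least cost involves the convex function
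\[
\Psi(\lambda)\coloneqq2\sum_{i=1}^m\bigl(-\eps_i\langle\lambda,u_i\rangle-\theta_i\bigr)_+.
\]
Let $\lambda_*$ be the minimizer of least norm of $\Psi(\lambda)-\langle\lambda,y\rangle$ on the ball $|\lambda|\le r_1\coloneqq10^{-5}\tau^{-1/2}$. It is a Borel function of all the data. Set
\[
\Lambda_i\coloneqq|\langle\lambda_*,u_i\rangle|,\qquad R\coloneqq\{i:\theta_i\le\Lambda_i\}.
\]
Only signs in $R$ will be changed. The next lemma adapts the change of measure for stopping sets of Poisson processes \cite{Zuyev}.

\begin{lemma}[Overlap]\label{lem:overlap}
Given $R$ and $(\eps_i)_{i\in R}$, the remaining signs are independent and uniform. If $R'$ is an independent copy of $R$, then
\[
\E\,2^{|R\cap R'|}\le\bigl(\E\,e^{6|\lambda_*|^2}\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For an index set $J$, define $\lambda_J$ like $\lambda_*$ but keeping only the terms $i\in J$ of $\Psi$. It depends only on $(\eps_i,\theta_i)_{i\in J}$. A term with $\theta_i>|\langle\lambda,u_i\rangle|$ vanishes near $\lambda$, and being the least-norm minimizer of a convex function on a ball is a local property. Applying this at $\lambda_*$ for one implication and at $\lambda_J$ for the other, we get
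\begin{equation}\label{eq:stop}
R=J\quad\Longleftrightarrow\quad\{i:\theta_i\le|\langle\lambda_J,u_i\rangle|\}=J,
\end{equation}
and $\lambda_*=\lambda_J$ on this event. The right side does not involve the signs outside $J$, which proves the first claim.

Let $P_\alpha$ be the law under which $\theta_i$ has rate $\alpha_i\ge1$. Conditioning on the variables indexed by $J$ and using \eqref{eq:stop},
\[
P_\alpha(R=J)=\E\Bigl[\1_{\{R=J\}}\prod_{i\in J}\alpha_ie^{-(\alpha_i-1)\theta_i}\prod_{i\notin J}e^{-(\alpha_i-1)\Lambda_i}\Bigr].
\]
Sum over $J$. Since $\theta_i\le\Lambda_i$ on $R$, we obtain $\E[e^{-\sum_i(\alpha_i-1)\Lambda_i}\prod_{i\in R}\alpha_i]\le1$. Using this with $\alpha_i^2$ in place of $\alpha_i$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\E\prod_{i\in R}\alpha_i\le\Bigl(\E\exp\sum_i(\alpha_i^2-1)\Lambda_i\Bigr)^{1/2}.
\end{equation}
Let $(R',\Lambda',\lambda_*')$ be an independent copy of $(R,\Lambda,\lambda_*)$. Apply \eqref{eq:CS} conditionally, first to $R$ with $\alpha_i=1+\1_{R'}(i)$, and then to $R'$ with $\alpha_i=e^{3\Lambda_i}$. With Jensen's inequality this gives
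\[
\E\,2^{|R\cap R'|}\le\Bigl(\E\prod_{i\in R'}e^{3\Lambda_i}\Bigr)^{1/2}\le\Bigl(\E\exp\sum_i(e^{6\Lambda_i}-1)\Lambda_i'\Bigr)^{1/4}.
\]
As $\Lambda_i\le10^{-5}$, the last sum is at most $12\sum_i\Lambda_i\Lambda_i'\le6|\lambda_*|^2+6|\lambda_*'|^2$.
\end{proof}

To bound $|\lambda_*|$ we need a lower bound for $\Psi$ on a whole sphere, with no logarithmic loss. We use the Gaussian perturbation method of \cite{AC,Oliveira}, with a different variance at each scale of prices.

\begin{lemma}[Growth]\label{lem:growth}
There is an absolute constant $a_0\ge1$ such that, for $a_0\sqrt{d\tau}\le r\le\tau^{-1/2}$,
\[
P\Bigl(\min_{|\lambda|=r}\Psi(\lambda)\le\frac{r^2}{1000}\Bigr)\le2\exp\Bigl(-\frac{r}{4000\sqrt\tau}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $h=r\sqrt\tau\le1$ and $a=r/\sqrt{d\tau}\ge a_0$. Let $s$ run through $h/2,h/4,\dots$, so that $\sum_ss=h$. Set
\[
\kappa_s=\min\{s/\tau,\tau/s\}^{1/4},\qquad\rho_s^2=a^{1/2}s/\kappa_s,
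\]
and note that $\sum_s\kappa_s\le C$. Define the counts
\begin{align*}
k_s(\lambda)&=|\{i:|\langle\lambda,u_i\rangle|\ge3s\}|,\\
K_s(\lambda)&=|\{i:\theta_i\le s,\ -\eps_i\langle\lambda,u_i\rangle\ge3s\}|,
\end{align*}
and define $K_s'$ like $K_s$ with $2s$ in place of $3s$. For $|\lambda|=r$,
\begin{equation}\label{eq:scales}
\sum_ssK_s'(\lambda)\le\Psi(\lambda),\qquad\sum_ss^2k_s(\lambda)\ge r^2/36.
\end{equation}
Indeed, if $s$ is the largest scale at which $K_s'$ counts $i$, then $i$ contributes at most $2s$ to the first sum and at least $2s$ to $\Psi$. For the second inequality, each nonzero $x=|\langle\lambda,u_i\rangle|$ is at most $h$, so $(x/6,x/3]$ contains a scale.

For fixed $\lambda$, the count $K_s(\lambda)$ is binomial with $k_s(\lambda)$ trials and success probability $(1-e^{-s})/2$. As $s\le1/2$, this gives $\E\exp(sk_s(\lambda)/5-K_s(\lambda))\le1$. So
\[
\Xi_s\coloneqq\int\exp(sk_s/5-K_s)\,\d\gamma_{\rho_s^2}
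\]
has $\E\Xi_s\le1$. Let $Z\sim\gamma$ be independent of everything else. By Donsker--Varadhan, simultaneously for all $|\lambda|=r$,
\[
\E_Z\bigl[sk_s(\lambda+\rho_sZ)/5-K_s(\lambda+\rho_sZ)\bigr]\le\log\Xi_s+r^2/2\rho_s^2.
\]
By symmetry of $Z$, we have $\E_Zk_s(\lambda+\rho_sZ)\ge k_s(\lambda)/2$. With $p_{s,i}\coloneqq P(\rho_s\langle Z,u_i\rangle>s)$, we also have $\E_ZK_s(\lambda+\rho_sZ)\le K_s'(\lambda)+\sum_ip_{s,i}\1_{\{\theta_i\le s\}}$. Multiply by $s$, sum, and use \eqref{eq:scales}. This yields $\min_{|\lambda|=r}\Psi(\lambda)\ge r^2/360-T_1-T_2-T_3$, where
\[
T_1=\sum_ss\log\Xi_s,\qquad T_2=\sum_s\frac{sr^2}{2\rho_s^2},\qquad T_3=\sum_i\sum_ss\,p_{s,i}\1_{\{\theta_i\le s\}}.
\]

By Jensen, $\E e^{T_1/h}\le\sum_s(s/h)\E\Xi_s\le1$. By the choice of $\rho_s$, we have $T_2\le Cr^2a^{-1/2}$. For $T_3$, Markov's inequality with the second and the sixth moment gives
\[
s^2\sum_ip_{s,i}\le
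\begin{cases}
\rho_s^2d\le a^{3/2}d\tau\kappa_s&\text{if }s\le\tau,\\
15\rho_s^6d\tau^2/s^4=15a^{3/2}d\tau\kappa_s&\text{if }s>\tau.
\end{cases}
\]
So $\E T_3\le Ca^{3/2}d\tau=Cr^2a^{-1/2}$. Since $T_3$ is a sum over $i$ of independent variables in $[0,h]$, we have $\E e^{T_3/h}\le e^{2\E T_3/h}$.

Choose $a_0$ so that $T_2\le r^2/2000$ and $2\E T_3\le r^2/4000$. Then each of $T_1$ and $T_3$ exceeds $r^2/2000$ with probability at most $e^{-r^2/4000h}$. It remains to note that $1/360-3/2000>1/1000$.
\end{proof}

We can now prove the main result of this section. The second moment computation in its proof is that of Miller and Peres \cite{MP}.

\begin{theorem}[Hiding a shift]\label{thm:shift}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $|v_i|\le\ell$, $\sum_iv_iv_i^\tp\succeq\sigma^2I$, and $|z|+\ell\sqrt d\le c_0\sigma^2/\ell$. Then there are random $\eps,\eps'\in\{\pm1\}^m$, with $\eps$ uniform, such that
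\[
\D_\kl(\eps'\Vert\eps)\le C(|z|^2+d\ell^2)/\sigma^2,
\]
and such that, outside an event of probability at most $2e^{-c_0\sigma^2/\ell^2}$ on which $\eps'=\eps$,
\begin{equation}\label{eq:hit}
\Bigl\lVert\sum_i(\eps_i'-\eps_i)v_i-z\Bigr\rVert_\infty\le60\ell.
\end{equation}
\end{theorem}

\begin{proof}
Let $r_0=\max\{a_0\sqrt{d\tau},1000|y|\}$. If $c_0$ is small enough, then $r_0\le r_1$. The convex function $\Psi(\lambda)-\langle\lambda,y\rangle$ vanishes at $0$, so if it is positive on the sphere of radius $r$, then $|\lambda_*|<r$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:tail}
P(|\lambda_*|\ge r)\le2e^{-r/(4000\sqrt\tau)}\qquad\text{for }r_0\le r\le r_1.
\end{equation}

Let $\eps'$ be the lexicographically first sign vector that agrees with $\eps$ outside $R$ and satisfies \eqref{eq:hit}. If there is none, let $\eps'=\eps$. Suppose that $|\lambda_*|<r_1$. Then $y$ is a subgradient of $\Psi$ at $\lambda_*$, so $y=-2\sum_{i\in R}x_i\eps_iu_i$ with $x_i\in[0,1]$. Equivalently, $z=\sum_{i\in R}(t_i-\eps_i)v_i$ with $t_i=(1-2x_i)\eps_i\in[-1,1]$. Corollary~\ref{cor:round} then provides the required signs. So \eqref{eq:tail} at $r=r_1$ gives the stated probability.

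The restriction of $\eps'$ to $R$ is a function of $R$ and $(\eps_i)_{i\in R}$. By the first part of Lemma~\ref{lem:overlap}, the density of $\eps'$ with respect to the uniform measure is
\[
p(x)=\E\bigl[2^{|R|}\1_{\{x_i=\eps_i'\text{ for all }i\in R\}}\bigr].
\]
The uniform average of $p^2$ is thus at most $\E\,2^{|R|+|R'|-|R\cup R'|}=\E\,2^{|R\cap R'|}$. By Jensen and Lemma~\ref{lem:overlap}, $\D_\kl(\eps'\Vert\eps)\le\frac12\log\E e^{6|\lambda_*|^2}$. Since $6r^2\le r/(8000\sqrt\tau)$ for $r\le r_1$, \eqref{eq:tail} gives
\[
\E e^{6|\lambda_*|^2}\le e^{6r_0^2}+\int_0^\infty24r\,e^{-r/(8000\sqrt\tau)}\,\d r\le e^{6r_0^2}+C\tau.
\]
Hence $\D_\kl(\eps'\Vert\eps)\le3r_0^2+C\tau\le C(|z|^2+d\ell^2)/\sigma^2$.
\end{proof}

\section{Berry--Esseen theorem for $f$-divergences over lower sets}\label{sec:BE}

We need two facts about relative entropy. The first is a version, for dependent summands, of the familiar bound on relative entropy after Gaussian smoothing by a transport cost \cite{BGL}.

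\begin{lemma}\label{lem:add}
For any random vectors $H$ and $V$,
\[
\D_\kl(H+V\Vert\gamma)\le2\,\E\D_\kl(H\mid V\,\Vert\,\gamma_{1/2})+2W_2(V,\gamma_{1/2})^2.
\]
\end{lemma}

\begin{proof}
Couple $V$ optimally with $Z\sim\gamma_{1/2}$, conditionally independently of $H$ given $V$. By data processing, the chain rule, and convexity,
\[
\D_\kl(H+V\Vert\gamma)\le\D_\kl\bigl((H+V-Z,Z)\Vert\gamma_{1/2}\otimes\gamma_{1/2}\bigr)\le\E\D_\kl\bigl(H+V-Z\mid(V,Z)\,\Vert\,\gamma_{1/2}\bigr).
\]
Now apply \eqref{eq:translate} with $x=V-Z$.
\end{proof}

The second lets us repair a coupling on a rare event.

\begin{lemma}\label{lem:patch}
Let $s\in\{1/2,1\}$ and $0<\delta\le1$. Let $W,S$ be random vectors, $F$ an event of probability $\eta$, and $U$ an independent uniform point of $[-1,1]^d$. Put $Y=W$ off $F$ and $Y=S+\delta U$ on $F$. Then
\[
\D_\kl(Y\Vert\gamma_s)\le\D_\kl(W\Vert\gamma_s)+C\bigl(W_2(S,\gamma_s)^2+\eta d\log(e/\delta)+\eta\log(1/\eta)\bigr).
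\]
\end{lemma}

\begin{proof}
By convexity, the left side is at most
\[
(1-\eta)\D_\kl(W\mid F^{\mathsf c}\,\Vert\,\gamma_s)+\eta\D_\kl(S+\delta U\mid F\,\Vert\,\gamma_s).
\]
The first term exceeds $\D_\kl(W\Vert\gamma_s)$ by at most the mutual information of $W$ and $\1_F$, hence by at most $\eta\log(e/\eta)$. The law in the second term has density at most $(2\delta)^{-d}$, so that term is at most $C\eta d\log(e/\delta)+\E[|S|^2\1_F]$. Couple $S$ optimally with $Z\sim\gamma_s$. Then $\E[|S|^2\1_F]\le2W_2(S,\gamma_s)^2+2\E[|Z|^2\1_F]$. Finally, by Jensen,
\[
\E[|Z|^2\mid F]\le4\log\bigl(\E e^{|Z|^2/4}/\eta\bigr)\le2d+4\log(1/\eta).\qedhere
\]
\end{proof}

Call $\beta>0$ \emph{admissible} if $\E[XX^\tp\1_{\{|X|>\beta\}}]\preceq I/8$. Every isotropic $X$ has an admissible $\beta$, and $\beta=\sqrt8\,b$ is admissible if $b<\infty$. Taking traces gives $\beta^2\ge7d/8$ and $P(|X|>\beta)\le d/8\beta^2\le1/7$.

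\begin{theorem}[Entropic coupling]\label{thm:coupling}
Let $X$ be isotropic, $\beta$ admissible, and $n\ge d\beta^2$. Then $S_n$ can be coupled with a random vector $Y$ such that
\[
\lVert Y-S_n\rVert_\infty\le\frac{60\beta}{\sqrt n}\ \text{ almost surely},\qquad\D_\kl(Y\Vert\gamma)\le C\Bigl(w_{\lfloor n/2\rfloor}^2+\frac{d\beta^2}{n}\Bigr).
\]
For $d=1$ this holds for all $n\ge1$.
\end{theorem}

\begin{proof}
Put $N=n/\beta^2$, $m=\lfloor n/2\rfloor$, and $\omega^2=w_m^2+d/N$. Let $N_0$ be a large absolute constant. If $N\le N_0$, take $Y=S_n+\delta U$ with $\delta=\min\{1,N^{-1/2}\}$ and $U$ uniform on $[-1,1]^d$. Its density is at most $(2\delta)^{-d}$ and $\E|Y|^2\le2d$, so $\D_\kl(Y\Vert\gamma)\le Cd\le Cd/N$. This does not use $N\ge d$, and so accounts for the last assertion.

Assume now that $N\ge\max\{d,N_0\}$. We will realize $S_n$ as $S'+S''$, the independent contributions of $n-m$ and $m$ summands. Both have $W_2$-distance at most $w_m+2\sqrt{d/n}\le C\omega$ from $\gamma_{1/2}$. Consequently $w_n\le C\omega$ as well. We proceed in four steps:
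\begin{enumerate}[\upshape(i)]
\item move $S'$ to a nearly Gaussian vector $H$;
\item hide the displacement in $S''$, which becomes a vector $V$;
\item bound the divergence of $H+V$;
\item repair the exceptional event.
\end{enumerate}

\textsc{Step (i):} Let $c_1=c_0/36$. Couple $S'$ optimally with $Z\sim\gamma_{1/2}$. The event $F=\{|Z-S'|>c_1\sqrt N\}$ has probability $\eta\le C\omega^2/N$. Put $H=Z$ off $F$ and $H=S'+c_1U$ on $F$, and let $\xi=H-S'$. Since $d\le N$, we have $|\xi|\le\min\{|Z-S'|,c_1\sqrt N\}$. Using Lemma~\ref{lem:patch} and $\eta\log(1/\eta)\le\eta N+e^{-N}$, we get
\begin{equation}\label{eq:H}
|\xi|\le c_1\sqrt N,\qquad\E|\xi|^2\le C\omega^2,\qquad\D_\kl(H\Vert\gamma_{1/2})\le C\omega^2.
\end{equation}

\textsc{Step (ii):} Take $2m$ further independent copies $X_i^+,X_i^-$ of $X$. Call $i$ \emph{short} if both have norm at most $\beta$. Put $v_i=(X_i^+-X_i^-)/(2\sqrt n)$ for short $i$ and $v_i=0$ otherwise, so that $|v_i|\le\ell\coloneqq N^{-1/2}$. Let $B=\{|X|\le\beta\}$ and let $u$ be a unit vector. Since $X$ is centered, Cauchy--Schwarz on $B^{\mathsf c}$ gives $\E[\langle X,u\rangle\1_B]^2\le1/56$. Therefore
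\[
2n\,\E\langle v_i,u\rangle^2=P(B)\,\E[\langle X,u\rangle^2\1_B]-\E[\langle X,u\rangle\1_B]^2\ge\frac67\cdot\frac78-\frac1{56}\ge\frac23.
\]
As $m\ge n/3$, Lemma~\ref{lem:tropp} shows that $\sum_iv_iv_i^\tp\succeq I/18$ except with probability $de^{-N/72}$.

Condition on $S'$, $\xi$, and all $X_i^\pm$. If this matrix inequality holds, apply Theorem~\ref{thm:shift} to the short indices with $\sigma^2=1/18$ and $z=-\xi$. Its hypothesis holds because $|\xi|+\sqrt{d/N}\le c_1\sqrt N+1\le c_0\sqrt N/18$. For the other indices, and for all indices if the matrix inequality fails, let $\eps_i'=\eps_i$ be independent uniform signs. Put
\[
S''=\frac1{\sqrt n}\sum_{i=1}^mX_i^{\eps_i},\qquad V=\frac1{\sqrt n}\sum_{i=1}^mX_i^{\eps_i'}.
\]
Since $\eps$ is conditionally uniform, $S''$ has the required law and is independent of $S'$. Also $V-S''=\sum_i(\eps_i'-\eps_i)v_i$. So there is an event $F'$ of probability at most $de^{-N/72}+2e^{-cN}\le Ce^{-cN}$ such that $V=S''$ on $F'$ and
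\begin{equation}\label{eq:close}
\lVert H+V-S_n\rVert_\infty=\lVert V-S''+\xi\rVert_\infty\le60\ell\quad\text{off }F'.
\end{equation}
In particular $\E|V-S''|^2\le2\E|\xi|^2+Cd/N$, and so $W_2(V,\gamma_{1/2})\le C\omega$.

\textsc{Step (iii):} The vectors $X_i^\pm$ are independent of $(S',\xi)$. So Theorem~\ref{thm:shift}, the chain rule, and data processing give
\[
\D_\kl\bigl(V\mid(S',\xi)\,\Vert\,\zeta\bigr)\le C(|\xi|^2+d/N),
\]
where $\zeta$ is the law of $S''$. As $H$ is a function of $(S',\xi)$, convexity and \eqref{eq:H} give $\E\D_\kl(V\mid H\,\Vert\,\zeta)\le C\omega^2$. Expanding $\D_\kl((H,V)\Vert\gamma_{1/2}\otimes\zeta)$ by the chain rule in both orders,
\[
\E\D_\kl(H\mid V\,\Vert\,\gamma_{1/2})\le\D_\kl(H\Vert\gamma_{1/2})+\E\D_\kl(V\mid H\,\Vert\,\zeta)\le C\omega^2.
\]
Lemma~\ref{lem:add} now yields $\D_\kl(H+V\Vert\gamma)\le C\omega^2$.

\textsc{Step (iv):} Put $Y=H+V$ off $F'$ and $Y=S_n+\ell U'$ on $F'$, with $U'$ a fresh copy of $U$. By \eqref{eq:close}, $\lVert Y-S_n\rVert_\infty\le60\ell$ almost surely. Since $w_n\le C\omega$ and $P(F')\le Ce^{-cN}$, Lemma~\ref{lem:patch} gives $\D_\kl(Y\Vert\gamma)\le C\omega^2$.
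\end{proof}

Subtract $60\beta/\sqrt n$ from every coordinate of $Y$ and call the result $Y_n$. Then $Y_n\le S_n$. By Proposition~\ref{prop:basic}\ref{it:dom} and \eqref{eq:translate}, for all $f\in\mathcal F$ at once,
\begin{equation}\label{eq:master}
\D_f^\cL(\mu_n\Vert\gamma)\le\D_f(Y_n\Vert\gamma),\qquad\D_\kl(Y_n\Vert\gamma)\le C\Bigl(w_{\lfloor n/2\rfloor}^2+\frac{d\beta^2}{n}\Bigr).
\end{equation}
This gives the upper bounds for both parts of Question~\ref{ques}.

\begin{theorem}[Berry--Esseen theorem for $f$-divergence]\label{thm:BE}
Let $X$ be isotropic with $\E|X|^4<\infty$, and let $b$ be as in \eqref{eq:b}.
\begin{enumerate}[\upshape(a)]
\item If $d=1$, then $\D_\kl^\cR(\mu_n\Vert\gamma)\le C\,\E X^4/n$ for all $n$.
\item For any $d$, we have $\D_\kl^\cL(\mu_n\Vert\gamma)\le Cdb^2/n$ for all $n\ge8db^2$.
\item For any $d$, we have $\sup_{A\in\cL}|\mu_n(A)-\gamma(A)|\le Cb\sqrt{d/n}$ for all $n$.
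\end{enumerate}
\end{theorem}

\begin{proof}
Items (a) and (b) follow from \eqref{eq:master} with $\beta=\sqrt8\,b$ and Lemma~\ref{lem:bonis}. Item (c) is trivial for $n<8db^2$. Otherwise (b) and Proposition~\ref{prop:basic}\ref{it:tv}, \ref{it:pinsker} bound $\mu_n(A)-\gamma(A)$. For the opposite sign, apply this to $-X$ and the lower set $-A^{\mathsf c}$.
\end{proof}

By \eqref{eq:master}, items (a) and (b) extend to every $f$ bounded by a multiple of $f_\kl$. This includes the squared Hellinger, Le~Cam, and Jensen--Shannon divergences.

\begin{theorem}[Central limit theorem for $f$-divergence]\label{thm:CLT}
Let $f\in\mathcal F$ and $d\ge1$. If $f(t)=O(t\log t)$ as $t\to\infty$, then $\D_f^\cL(\mu_n\Vert\gamma)\to0$ for every isotropic $X$. Otherwise there is an isotropic $X$ with $\D_f^\cL(\mu_n\Vert\gamma)=\infty$ for all $n$.
\end{theorem}

\begin{proof}
In the first case, for each $\delta>0$ there is $C_\delta$ with $f\le\delta+C_\delta f_\kl$. Since $w_n\to0$, \eqref{eq:master} gives $\limsup_n\D_f^\cL(\mu_n\Vert\gamma)\le\delta$.

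In the second case, choose $e\le t_1<t_2<\cdots$ with $f(t_k)\ge8^kt_k\log t_k$. Put $a_k=(2^k\log t_k)^{1/2}$ and $p_k=4^{-k}/(2\log t_k)$. Let the coordinates of $X$ be independent, with mass $p_k$ at each of $\pm a_k$ and the remaining mass at $0$. Their variance is $\sum_k2^{-k}=1$. Fix $n$ and let $A_k=\{x:x_1\le-a_k/\sqrt n\}$. By symmetry $\mu_n(A_k)\ge p_k/2$, while $\gamma(A_k)\le t_k^{-2^{k-1}/n}$. So $\mu_n(A_k)\ge t_k\gamma(A_k)$ for all large $k$. For these $k$, Proposition~\ref{prop:basic}\ref{it:one} gives $\D_f^\cL(\mu_n\Vert\gamma)\ge2^{k-2}$.
\end{proof}

\section{Optimality}\label{sec:opt}

Lattice laws are extremal for the Wasserstein distance \cite{Zhai}, and they are extremal here too.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $d\ge1$ and $b\ge\sqrt d$. Let $X$ take each value $\pm be_j$ with probability $1/(2b^2)$, and the value $0$ otherwise. Then $X$ is isotropic and satisfies \eqref{eq:b}, and for all $n$,
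\[
\D_\tv^\cL(\mu_n\Vert\gamma)\ge\frac1{24}\min\Bigl\{1,b\sqrt{\frac dn}\Bigr\},\qquad\D_\kl^\cL(\mu_n\Vert\gamma)\ge\frac1{288}\min\Bigl\{1,\frac{db^2}n\Bigr\}.
\]
\end{theorem}

\begin{proof}
Put $h=b/\sqrt n$ and $\Delta=\min\{1,h\sqrt d\}$. For an integer $k$, the lower sets
\[
A_k=\Bigl\{x:\sum_j\lceil x_j/h\rceil\le k\Bigr\},\qquad A_k'=\Bigl\{x:\sum_j\lfloor x_j/h\rfloor\le k\Bigr\}
\]
agree on $h\mathbb Z^d$, so they have the same $\mu_n$-measure. Their Gaussian measures differ by $P(k-d<K\le k)$, where $K=\sum_j\lfloor Z_j/h\rfloor$ and $Z\sim\gamma$.

The variance of $K$ is at most $d(1+1/h)^2$. So with probability at least $3/4$ it lies in a fixed interval of length $4\sqrt d(1+1/h)$. The integers in that interval are covered by at most $5+4/(h\sqrt d)\le9/\Delta$ blocks of $d$ consecutive integers. One block has probability at least $\Delta/12$, and so $|\mu_n(A)-\gamma(A)|\ge\Delta/24$ for some $A\in\cL$. Both measures are symmetric, so replacing $A$ by $-A^{\mathsf c}$ if necessary removes the absolute value. Now apply Proposition~\ref{prop:basic}\ref{it:tv}, \ref{it:pinsker}.
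\end{proof}

Theorem~\ref{thm:classical} needs only three moments. For the rate $1/n$ in Kullback--Leibler divergence, no moment below the fourth is enough.

\begin{example}
Let $d=1$ and $2<p<4$. Let $X$ be symmetric with unit variance and $P(|X|>x)\asymp x^{-p}$ as $x\to\infty$. For $A=(-\infty,-\log n]$, the symmetrization inequality \cite[Section~V.5]{Feller} gives
\[
\mu_n(A)\ge\tfrac14P\Bigl(\max_{i\le n}|X_i|>\sqrt n\log n\Bigr)\asymp n^{1-p/2}(\log n)^{-p}.
\]
This exceeds $2\gamma(A)$ for large $n$. By Proposition~\ref{prop:basic}\ref{it:one}, $n\D_\kl^\cR(\mu_n\Vert\gamma)\to\infty$.
\end{example}

Our argument leaves out the range in which the bound of Theorem~\ref{thm:BE}(b) is larger than a constant.

\begin{open}
Does $\D_\kl^\cL(\mu_n\Vert\gamma)\le Cdb^2/n$ also hold for $n<8db^2$, with $C$ independent of $d$?
\end{open}

\section{Conclusion}

Over all Borel sets, a central limit theorem in relative entropy requires regularity of the summands. Over rays and lower sets it requires only finite variance, and a fourth moment gives the sharp rate in both the sample size and the dimension. The divergence of Wang and Lim thus allows an entropic Berry--Esseen theorem that, like the classical one, assumes nothing but moments.

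\end{document}
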